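# Communication Lower Bounds and Algorithms for Dense Sketching with Unrestricted Local Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketching multiplies a distributed $n_1\times n_2$ matrix by a random $n_2\times r$ matrix that every processor can generate for itself. Its communication cost on $P$ processors is known for algorithms that perform the classical $n_1n_2r$ scalar products. We determine this cost, up to a factor $O(P^\varepsilon)$, among all algorithms whose messages are differentiable functions of the data. Local computation is unlimited, and the random matrix may be preprocessed arbitrarily. While each processor holds at least $r$ input entries, the classical algorithm is optimal, including its constant. Beyond that point it is polynomially suboptimal. The optimal cost is then the least $w$ for which a matrix product of dimensions $n_1\times(n_2/w)\times(r/w)$ has asymptotic rank at most $P$. For example, a Gaussian sketch of an $n\times n$ matrix with $r\le\sqrt n$ costs $n^2/P^{1-o(1)}$ words for $n^2/r\le P\le n^2$, whereas classical algorithms need order $n\sqrt{r/P}$. We also prove matching bounds for Nyström approximation on many processors, for coded data layouts, and for sequential machines.

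## 1 Introduction

Randomized methods for low-rank approximation, regression and orthogonalization begin by compressing a matrix $A\in\mathbb R^{n_1\times n_2}$ to a *sketch* $B=A\Omega$, where $\Omega\in\mathbb R^{n_2\times r}$ is random and $r<n_2$. Dense Gaussian matrices are the standard against which other choices of $\Omega$ are measured. On a parallel machine, $\Omega$ never has to be sent, since processors can regenerate it from shared randomness. Al Daas et al. [2] found the resulting communication cost for algorithms that use classical matrix multiplication.

A matrix known to all processors allows much more than a rescheduling of the classical products. Processors could factor $\Omega$, change basis, or send coded messages whose coefficients depend on $\Omega$ in any way. We ask how much communication sketching needs when all of this is permitted.

The answer is expressed through the asymptotic rank $\rho(a,b,c)$ of multiplying an $a\times b$ matrix by a $b\times c$ matrix. Thus $\rho(n,n,n)=n^\omega$, where $\omega$ is the exponent of matrix multiplication. Define

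$$w^*=\min\Big\{w\in[1,r]\;:\;\rho\Big(n_1,\frac{n_2}{w},\frac rw\Big)\le P\Big\},\tag{1}$$

with $w^*=r$ if the set is empty. For $P\ge 3n_1$ and almost every $\Omega$, we prove that the optimal bandwidth cost $W$ satisfies

$$\frac{w^*}{6}\;\le\;W\;\le\;C_\varepsilon P^\varepsilon\,w^*\qquad\text{for every }\varepsilon>0.$$

The table compares our results with the three ranges of [2]. Exact values assume the divisibility conditions of that paper.

| Range | Classical algorithms [2] | All algorithms |
|---|---|---|
| $P\le n_1$ | $0$ | $0$ |
| $n_1<P\le n_1n_2/r$ | $r-n_1r/P$ | $r-n_1r/P$ |
| $n_1n_2/r<P$ | $2\sqrt{n_1n_2r/P}-n_1(n_2+r)/P$ | $w^*P^{o(1)}$ |

Replacing $\rho(a,b,c)$ by $abc$ in (1) gives the classical value $\sqrt{n_1n_2r/P}$. Our bounds match whatever the true values of $\rho$ are, and known results on $\rho$ give $w^*$ in closed form in two large regions.

Arithmetic is free in our model, yet $\rho$ measures arithmetic. The link comes from differentiating an algorithm with respect to the random matrix. The derivative is a bilinear algorithm for ordinary matrix multiplication, to which each processor contributes one vector-matrix product. The dimensions of that product are the numbers of words that the processor reads and writes.

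Our contributions are to

1. prove a lower bound for computing $A\Omega$ that allows unrestricted local computation, and give an algorithm that attains it within a factor $O(P^\varepsilon)$ (see §4);
2. determine the cost of the Nyström products $A\Omega$ and $\Omega^{\mathsf T}A\Omega$ for $P\ge n^2/r$, even for algorithms that exploit symmetry (see §5);
3. determine the tradeoff between storage and communication for coded layouts, as well as the sequential cost, and extend part of the lower bound to approximate sign matrices (see §6).

The results are asymptotic, and we make no claim that the new algorithms are fast at practical sizes.

## 2 Related Work

Hong and Kung [12] initiated the study of data movement in classical matrix multiplication. Irony et al. [13] treated parallel machines, and Al Daas et al. [3] obtained tight constants. Liang et al. [17] analyzed the sequential savings from regenerating a dense random operand, and [2] gave the parallel bounds above. Ballard et al. [6, 7] proved lower bounds for Strassen-like algorithms. Each of these bounds concerns a prescribed set of arithmetic operations.

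Bounds that allow arbitrary local computation usually measure the information crossing a cut. Abelson [1] did this with derivatives, in a model of smooth real messages like ours. Gupta et al. [11] obtained tight bounds for some thin matrix products with two distributed operands. Our Lemma 8 is a cut argument. It settles the second range, but in the third it gives only order $n_1n_2/P$.

Limiting the benefit of preprocessing by counting parameters is classical; see Winograd [27]. Extracting a bilinear algorithm from a Taylor expansion goes back to Strassen [23]. The closest argument we know is in [10, App. B], which differentiates a linear circuit for a Kronecker power along its wires and obtains a rectangular matrix product with one rank-one term per wire. We obtain one block per processor, and then remove the block by Strassen's cancellation of a common tensor factor ([24]; see [16, Lemma 2.6]).

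Our algorithm distributes the layers of a recursive bilinear algorithm, as was done for two distributed operands in [5, 9, 15, 20]. What changes with a free operand is the shape of the local products and of the recursion. Keeping operands in a transformed form appears in alternative-basis multiplication [14] and in coded computing [28]. Our explicit exponents use the recent bounds of OpenAI [21], Uznański [25] and Amanov et al. [4]. The general theorems do not depend on those bounds.

## 3 Model and Preliminaries

Throughout, $r<n_2$ and logarithms are to base 2. Constants in $O(\cdot)$ may depend on $\varepsilon$ or $\delta$, but on nothing else. "Almost every" refers to Lebesgue measure. Such statements hold with probability one whenever $\Omega$ has a density, however it is sampled.

### 3.1 Parallel Computation Model

We use the machine of [2]. It has $P$ fully connected processors with private memories, and each can send one message and receive one message at a time. A word is a real number. The bandwidth cost counts words along the critical path, in the worst case over $A$. In an algorithm of cost $W$, no processor sends more than $W$ words or receives more than $W$ words.

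Except in §6, there is initially one copy of each entry of $A$. The layout is *balanced* if each processor holds at most $\lceil n_1n_2/P\rceil$ entries. Each entry of $B$ must be output by one processor. The layouts and the entire program may depend on $\Omega$.

Some regularity is needed to prevent many reals from being packed into one word. We require only that there be a nonempty open set of inputs $A$ on which

- the algorithm follows one communication schedule, and
- each word that a processor sends or outputs is a differentiable function of its initial data and the words it has received.

"Algorithm" always has this meaning. No regularity in $\Omega$ is required. Every terminating program built from arithmetic operations and comparisons qualifies. Indeed, its countably many execution paths partition the inputs into semialgebraic sets, one of which has nonempty interior.

The following definition records what we need from an execution.

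**Definition 1.** A *pattern* is a finite sequence of words $z_1,\dots,z_T$ that begins with the *initial words*, namely the entries of $A$. Each later word is written by exactly one processor. Processor $p$ writes the words indexed by $O_p$ and reads those indexed by $I_p$. Among the written words, $n_1r$ are labeled as the entries of $B$.

The pattern *realizes* $\Omega$ if there are differentiable functions $f_u$ such that the rules
$$z_u=f_u\big((z_v)_{v\in I_p,\;v<u}\big),\qquad u\in O_p,$$
give $B=A\Omega$ for all $A$ in a nonempty open set.

An algorithm yields such a pattern by listing its transmitted words and outputs in order of creation. A processor reads its initial entries and the words it receives. It writes the words it sends and its outputs.

### 3.2 Fundamental Existing Results

We use standard notation for real tensors [8]. The tensor $\langle a,b,c\rangle$ is the bilinear map that multiplies an $a\times b$ matrix by a $b\times c$ matrix, and $\langle P\rangle$ performs $P$ independent scalar products. We write $S\le T$ if $S$ is obtained from $T$ by applying linear maps to its two arguments and its result. This relation is preserved by tensor products, and
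$$\langle a,b,c\rangle\otimes\langle a',b',c'\rangle\cong\langle aa',bb',cc'\rangle.$$
The rank $R(T)$ is the least $k$ with $T\le\langle k\rangle$. For real $a,b,c\ge1$, put
$$\rho(a,b,c)=\lim_{k\to\infty}R\big(\langle\lfloor a^k\rfloor,\lfloor b^k\rfloor,\lfloor c^k\rfloor\rangle\big)^{1/k}.$$
In terms of rectangular exponents, $\rho(a,b,c)=2^{\omega(\log a,\log b,\log c)}$.

**Lemma 1** ([8, 18]). *The limit exists. The function $\rho$ is continuous, symmetric and nondecreasing, and for $s\ge0$,*
$$\max\{ab,bc,ac\}\le\rho(a,b,c)\le abc,\qquad \rho(a,a,a)=a^\omega,$$
$$\rho(aa',bb',cc')\le\rho(a,b,c)\,\rho(a',b',c'),\qquad\rho(a^s,b^s,c^s)=\rho(a,b,c)^s.$$

**Lemma 2** ([4, Theorems 1.1 and 1.2], following [21, 25]). *We have $\omega\le9/4$. If $ab>1$ and $\log c\cdot\log(ab)\le\log a\cdot\log b$, then $\rho(a,b,c)=ab$.*

The next lemma combines Whitney's partition of a real algebraic set into finitely many smooth manifolds with Sard's theorem.

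**Lemma 3** ([22, 26]). *Let $Z$ be a real algebraic set and $\Psi:Z\to\mathbb R^d$ a polynomial map. If $\Psi(Z)$ is not a null set, then there are a smooth manifold $Z'\subseteq Z$ and a point of $Z'$ at which the differential of $\Psi|_{Z'}$ is surjective.*

We also need two standard constructions in specific forms, so we include their proofs. The first is Strassen's cancellation argument.

**Lemma 4.** *Let $1\le x\le n_2$ and $1\le y\le r$ be integers. If $\langle n_1,n_2,r\rangle\le\langle P\rangle\otimes\langle1,x,y\rangle$, then $\rho(n_1,n_2/x,r/y)\le P$.*

*Proof.* Fix an integer $k\ge1$. Put $b=\lfloor(n_2/x)^k\rfloor$, $c=\lfloor(r/y)^k\rfloor$, $T=\langle n_1^k,b,c\rangle$ and $V=\langle1,x^k,y^k\rangle$. Then
$$T\otimes V\le\langle n_1,n_2,r\rangle^{\otimes k}\le\langle P^k\rangle\otimes V.$$
Applying this $j$ times gives $T^{\otimes j}\le T^{\otimes j}\otimes V\le\langle P^{kj}\rangle\otimes V$. Hence $R(T^{\otimes j})\le P^{kj}(xy)^k$, and letting $j\to\infty$ gives $\rho(n_1^k,b,c)\le P^k$.

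Each floor loses at most a factor 2, so $\rho(n_1,n_2/x,r/y)^k\le4P^k$ by Lemma 1. Now let $k\to\infty$. ∎

A rank decomposition of $\langle a,b,c\rangle$ is an identity
$$(XY)_{ik}=\sum_\nu\gamma_{ik,\nu}\Big(\sum_{i',j}\alpha_{\nu,i'j}X_{i'j}\Big)\Big(\sum_{j,k'}\beta_{\nu,jk'}Y_{jk'}\Big).\tag{2}$$
We call $\alpha$ the *encoder* and $\gamma$ the *decoder*. In a *layered linear circuit*, each gate outside the input layer is a linear combination of gates of the previous layer. The usual recursive construction gives small circuits for $\alpha$ and $\gamma$, with constants that do not depend on the shape.

**Lemma 5.** *For every $\delta>0$ there is a constant $C$ with the following property. For all positive integers $a,b,c$, with $N=\max\{a,b,c\}$, there is an identity (2) whose encoder and decoder have layered linear circuits with*

- *at most $2+\log N$ layers,*
- *at most $CN^\delta\rho(a,b,c)$ gates per layer, and*
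- *fan-in and fan-out at most $C$.*

*Proof.* Let $q=\lceil4/\delta\rceil$. By the definition of $\rho$, we can fix an integer $h\ge1$ such that
$$R(\langle2^{hi},2^{hj},2^{hk}\rangle)\le\big(2\rho(2^i,2^j,2^k)\big)^h\qquad\text{for all }i,j,k\in\{0,\dots,q\}.$$
Let $\ell=\max\{1,\lceil\log N/(qh)\rceil\}$ and $u=2^{h\ell}$, so that $N^{1/q}\le u\le2^hN^{1/q}$. Put $i=\lceil\log_ua\rceil$, $j=\lceil\log_ub\rceil$ and $k=\lceil\log_uc\rceil$. These are at most $q$.

Take an optimal decomposition of $\langle2^{hi},2^{hj},2^{hk}\rangle$, with $R_0\le2^{3qh}$ terms. Its $\ell$th tensor power computes $\langle u^i,u^j,u^k\rangle$, and hence $\langle a,b,c\rangle$ after padding with zeros. The number of terms is
$$R_0^\ell\le u\,\rho(u^i,u^j,u^k)\le u^4\rho(a,b,c)\le2^{4h}N^\delta\rho(a,b,c).$$

The encoder and decoder are $\ell$th Kronecker powers of matrices with at most $R_0$ rows and at most $R_0$ columns. Applying one Kronecker factor at a time gives $\ell+1$ layers of at most $R_0^\ell$ gates, with fan-in and fan-out at most $R_0$. ∎

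### 3.3 Fundamental New Results

Fix a pattern. Let $J$ be the matrix that sends $\operatorname{vec}A$ to the vector in $\mathbb R^T$ consisting of the initial words followed by zeros. Let $S$ select the output words. Let $\mathcal K$ be the space of $T\times T$ matrices supported on
$$\{(u,v):v<u,\text{ and }u\in O_p,\ v\in I_p\text{ for some }p\}.$$
Each $K\in\mathcal K$ defines linear rules $z=J\operatorname{vec}A+Kz$, whose input-output map is
$$\Phi(K)=S(I-K)^{-1}J.$$
Since $K$ is strictly lower triangular, $\Phi$ is a polynomial map of degree less than $T$. Write $L_\Omega$ for the matrix of $A\mapsto A\Omega$.

**Lemma 6.** *A pattern realizes $\Omega$ if and only if $\Phi(K)=L_\Omega$ for some $K\in\mathcal K$.*

*Proof.* Linear rules are differentiable, which gives one direction. For the other, choose an input in the open set and let $K_{uv}=\partial f_u/\partial z_v$ there. By the chain rule, the Jacobian $H$ of $z$ with respect to $\operatorname{vec}A$ satisfies $H=J+KH$. Since the output is $A\Omega$ on an open set, $SH=L_\Omega$. ∎

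From now on we may therefore treat every word as a linear form in $A$. We next differentiate with respect to $\Omega$. The coefficients of an algorithm need not even be continuous in $\Omega$, so we work with the set of all valid coefficients.

**Theorem 1.** *For almost every $\Omega$, the following holds for all $P,x,y$. If $\Omega$ is realized by a pattern on $P$ processors in which each reads at most $x$ words and writes at most $y$ words, then*
$$\langle n_1,n_2,r\rangle\le\langle P\rangle\otimes\langle1,x,y\rangle.\tag{3}$$
*If also $x\le n_2$ and $y\le r$, then $\rho(n_1,n_2/x,r/y)\le P$.*

*Proof.* There are countably many patterns. It therefore suffices to prove (3) for a fixed pattern whose realized matrices do not form a null set.

The map $\Omega\mapsto L_\Omega$ is linear and injective. Hence
$$Z=\{K\in\mathcal K:\Phi(K)=L_\Omega\text{ for some }\Omega\}$$
is an algebraic set, and there is a polynomial map $\Psi$ with
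$$\Phi(K)=L_{\Psi(K)}\qquad(K\in Z).\tag{4}$$
By Lemma 6, $\Psi(Z)$ is the set of realized matrices. Lemma 3 gives a manifold $Z'\subseteq Z$ and a point $K_0\in Z'$ at which the differential of $\Psi|_{Z'}$ is surjective.

Choose a linear right inverse of this differential. It assigns to every $Y\in\mathbb R^{n_2\times r}$ a vector $\dot K(Y)\in\mathcal K$ tangent to $Z'$ at $K_0$. Put $G=(I-K_0)^{-1}$. Differentiating (4) in the direction $\dot K(Y)$ gives
$$SG\,\dot K(Y)\,GJ=L_Y.$$

The matrix $\dot K(Y)$ is supported on the disjoint blocks $O_p\times I_p$. Let $\dot K_p(Y)$ be its $p$th block. Let $E_p$ consist of the rows of $GJ$ indexed by $I_p$, and let $D_p$ consist of the columns of $SG$ indexed by $O_p$. Then, for all $A$ and all $Y$,
$$\operatorname{vec}(AY)=\sum_{p=1}^PD_p\,\dot K_p(Y)\,\big(E_p\operatorname{vec}A\big).$$
Here $D_p$ and $E_p$ are constant, while $\dot K_p(Y)$ is linear in $Y$ and has at most $y$ rows and $x$ columns. This is (3). The last assertion follows from Lemma 4. ∎

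Theorem 1 takes the place of the inequality $xy\ge n_1n_2r/P$, which [2] derives for classical algorithms from projections of the iteration space.

## 4 Lower Bounds and Algorithm for Multiplication by a Random Matrix

### 4.1 Communication Lower Bound

We first examine the optimization problem (1). Put
$$t=\frac{Pr}{n_1n_2}.$$
The third range is $t>1$. In this notation the average local input size is $r/t$, and the classical cost has order $r/t^{1/2}$ for $t\ge4$.

**Lemma 7.** *The set in (1) is nonempty if and only if $t\ge1$. In that case,*
$$\max\Big\{1,\ \frac rt,\ \frac r{t^{1/2}n_1^{1/2}}\Big\}\;\le\;w^*\;\le\;\max\Big\{1,\ \frac r{t^{1/(\omega-1)}},\ \frac r{t^{1/2}n_1^{(3-\omega)/2}}\Big\}.\tag{5}$$
*The left inequality is an equality in the following two cases.*

- *If $\log t\cdot\log P\le\log n_1\cdot\log(P/n_1)$, then $w^*=\max\{1,\,n_1n_2/P\}$.*
- *If $4\log n_1\cdot\log P\le\log^2P-\log^2(n_2/r)$, then $w^*=\max\{1,\sqrt{n_2r/P}\}$.*

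*Proof.* The function $g(w)=\rho(n_1,n_2/w,r/w)$ is continuous and nonincreasing on $(0,r]$, and $g(r)=n_1n_2/r$. This proves the first claim. The bounds $g(w)\ge n_1n_2/w$ and $g(w)\ge n_2r/w^2$ give the left side of (5).

Let $c=r/w$ and $\mu=\min\{n_1,c\}$. Splitting off a factor $\rho(\mu,\mu,\mu)$ gives
$$g(w)\le\frac{n_1n_2r}{w^2}\,\mu^{\omega-3}=\frac{Pc^2}{t}\,\mu^{\omega-3}.$$
This is at most $P$ when $c\le t^{1/(\omega-1)}$ and $c\le t^{1/2}n_1^{(3-\omega)/2}$, which proves the right side of (5).

*Case 1.* We have $g(n_1n_2/P)=\rho(n_1,P/n_1,t)$. This equals $P$ by Lemma 2.

*Case 2.* We have $g(\sqrt{n_2r/P})=\rho(\sqrt{Pn_2/r},\sqrt{Pr/n_2},n_1)$. This also equals $P$ by Lemma 2. ∎

Theorem 1 counts a processor's initial data together with its messages. To separate the two, we use a cut argument.

**Lemma 8.** *Suppose all minors of $\Omega$ are nonzero and each processor starts with at most $m\le n_2$ entries of $A$. Then any algorithm for $B=A\Omega$ has cost*
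$$W\ge\frac{\min\{m,r\}}m\cdot\frac{n_1(n_2-m)}P.$$
*Moreover, each processor reads at most $m+W$ words and writes at most $m+2W$ words.*

*Proof.* By Lemma 6 we may use linear rules. Let processor $p$ hold $s_{pi}$ entries of row $i$ of $A$ and output $o_{pi}$ entries of row $i$ of $B$.

Consider inputs supported on the entries of $p$. If all words sent by $p$ vanish, then by induction so do all words written by other processors. Thus $p$ sends at least as many words as the rank of the map from its entries to the outputs of the others. This map is block diagonal. The block for row $i$ is given by an $s_{pi}\times(r-o_{pi})$ submatrix of $\Omega$, so its rank is
$$\min\{s_{pi},\,r-o_{pi}\}\ge\frac{\min\{m,r\}}m\,s_{pi}\Big(1-\frac{o_{pi}}r\Big).$$
The inequality holds because the right side is at most each argument of the minimum.

For each $i$ we have $\sum_ps_{pi}=n_2$ and $\sum_ps_{pi}o_{pi}\le mr$. Summing over $p$ and $i$ and dividing by $P$ gives the bound on $W$.

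A processor reads at most $m+W$ linear forms. Its outputs lie in their span, and they are linearly independent because $\Omega$ has rank $r$. It therefore writes at most $m+W$ outputs, in addition to at most $W$ transmitted words. ∎

**Theorem 2.** *For almost every $\Omega$, every algorithm that computes $B=A\Omega$ from a balanced layout has cost $W$ satisfying the following.*

1. *If $n_1<P\le n_1n_2/r$ and $P$ divides $n_1n_2$, then $W\ge r-n_1r/P$.*
2. *If $P\ge3n_1$, then $W\ge w^*/6$.*

*Proof.* Let $m=\lceil n_1n_2/P\rceil$. Part 1 is Lemma 8 with $m=n_1n_2/P\ge r$.

For part 2, note that $m\le\lceil n_2/3\rceil\le n_2/2$. If $m\ge2$, then $n_1n_2/P\ge m/2$, and Lemma 8 gives
$$W\ge\tfrac14\min\{m,r\}.$$
If $m=1$, Lemma 8 gives $W>0$, so $W\ge1$ and the same inequality holds.

If $m\ge r$, we are done, since $w^*\le r$. Otherwise $w=m+2W$ satisfies $w\le6W$, and each processor reads and writes at most $w$ words. Either $w>r\ge w^*$, or Theorem 1 with $x=y=w$ shows that $w$ belongs to the set in (1). In both cases $6W\ge w^*$. ∎

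### 4.2 Parallel Algorithm

The algorithm reverses the proof of the lower bound. Choose integers $1\le x\le n_2$ and $1\le y\le r$ with
$$\rho(n_1,n_2/x,r/y)\le P.\tag{6}$$
Put $b=\lceil n_2/x\rceil$ and $c=\lceil r/y\rceil$. Padding with zeros, cut row $i$ of $A$ into segments $A_{i1},\dots,A_{ib}$ of length $x$. Cut $\Omega$ into blocks $\Omega_{jk}$ of size $x\times y$. The segments of the result are $B_{ik}=\sum_jA_{ij}\Omega_{jk}$, so $B$ is a block product of shape $\langle n_1,b,c\rangle$.

By (6), $\rho(n_1,b,c)\le4P$, and in particular $n_1,b,c\le4P$. Lemma 5 therefore gives an identity (2) whose circuits have $O(\log P)$ layers of $O(P^{1+\delta})$ gates. Deal the gates of each layer evenly among the processors. Give the $\nu$th encoder output and the $\nu$th decoder input to the same processor, called the owner of $\nu$.

> **Algorithm 1. Sketching with coded blocks**
>
> **Require:** $A$ has a balanced layout, and $x,y$ satisfy (6).
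>
> **Ensure:** $B=A\Omega$, with at most $\lceil n_1r/P\rceil$ entries per processor.
>
> 1. Move each segment $A_{ij}$ to the processor that holds encoder input $(i,j)$.
> 2. Evaluate the encoder layer by layer on vectors of length $x$. The owner of $\nu$ obtains $\hat A_\nu=\sum_{i,j}\alpha_{\nu,ij}A_{ij}$.
> 3. The owner of $\nu$ generates $\hat\Omega_\nu=\sum_{j,k}\beta_{\nu,jk}\Omega_{jk}$ locally.
> 4. The owner of $\nu$ computes $\hat B_\nu=\hat A_\nu\hat\Omega_\nu$.
> 5. Evaluate the decoder layer by layer on vectors of length $y$, obtaining $B_{ik}=\sum_\nu\gamma_{ik,\nu}\hat B_\nu$.
> 6. Move the entries of $B$ to their final processors.

Identity (2) is a relation among its coefficients, so it remains valid for blocks. The algorithm is therefore correct for every $\Omega$.

#### 4.2.1 Cost Analysis

Suppose each processor has at most $d$ messages to send and at most $d$ to receive. By König's edge-coloring theorem for bipartite multigraphs, they can be exchanged in $d$ rounds.

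In lines 2 and 5, a processor holds $O(P^\delta)$ gates per layer, each with bounded fan-in and fan-out. These lines take $O(P^\delta\log P)$ rounds, with messages of $x$ and $y$ words respectively.

Condition (6) implies $n_1n_2/P\le x$ and $n_1r/P\le y$. Thus each processor sends and receives $O(P^\delta x)$ words in line 1 and $O(P^\delta y)$ words in line 6. We schedule these one word at a time.

With $\delta=\varepsilon/2$, lines 1–2 have bandwidth cost $O(P^\varepsilon x)$ and lines 5–6 have bandwidth cost $O(P^\varepsilon y)$.

Each processor performs $O(P^\varepsilon xy)$ arithmetic operations outside line 3. Line 3 does not involve $A$, but done directly it takes one pass over $\Omega$ for each coded block. As in [2], the cost model does not charge for generating the random operand.

### 4.3 Optimal Block Size Selection

**Theorem 3.** *For every $\varepsilon>0$, every $P\ge3n_1$ and every $\Omega$, there are a balanced layout and an algorithm that computes $A\Omega$ with cost $O(P^\varepsilon w^*)$. If $P\ge n_1n_2/r$, any balanced layout can be used.*

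*Proof.* *Case 1 ($P<n_1n_2/r$).* Here $w^*=r$. Distribute $A$ contiguously in row-major order, so that each processor meets at most two consecutive rows. Each processor multiplies its row pieces by the corresponding rows of $\Omega$. Sum the contributions to each row along a binary tree, first for odd rows and then for even rows. The cost is at most $2r\lceil\log P\rceil$.

*Case 2 ($P\ge n_1n_2/r$).* Run Algorithm 1 with $x=y=\lceil w^*\rceil$. ∎

Under the divisibility conditions of [2], the algorithm of that paper costs exactly $r-n_1r/P$ in the second range. By Theorem 2, nothing improves on it there.

In the third range, (5) and $\omega\le9/4$ give
$$w^*\le\max\Big\{1,\ \frac{\sqrt{n_1n_2r/P}}{\min\{t^{3/10},\,n_1^{3/8}\}}\Big\}.$$
So the classical lower bound is beaten by a power of $P$ whenever $t$, $n_1$ and the bound itself are at least fixed positive powers of $P$.

**Corollary 1.**

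1. *Let $n_1=n_2=n\ge9$, $r\le\sqrt n$ and $n^2/r\le P\le n^2$. For almost every $\Omega$, the optimal cost lies between $n^2/(6P)$ and $O(n^2/P^{1-\varepsilon})$.*
2. *Let $0\le\delta<1/2$. Suppose that for infinitely many $a$ there is an $r$ for which the problem with $n_1=a$, $n_2=2r$ and $P=a^2$ can be solved from a balanced layout with cost $O(P^\delta n_1n_2/P)$, for a set of $\Omega$ of positive measure. Then $\omega\le2/(1-2\delta)$.*
3. *The cost is $O\big(P^\varepsilon\max\{1,\,n_1n_2/P,\,\sqrt{n_2r/P}\}\big)$ for every $\varepsilon>0$ and all $P\ge\max\{3n_1,\,n_1n_2/r\}$ if and only if $\omega=2$.*

*Proof.* For part 1, write $P=n^p$, so that $3/2\le p\le2$ and $\log_nt\le p-3/2$. On this interval $p(p-3/2)\le p-1$, so the first case of Lemma 7 applies.

For part 2, Theorem 2 gives $w^*=O(ra^{2\delta-1})$. All three arguments in $\rho(a,2r/w^*,r/w^*)\le a^2$ are then at least a constant times $a^{1-2\delta}$. Letting $a\to\infty$ gives $(1-2\delta)\omega\le2$.

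For part 3, the two sides of (5) agree if $\omega=2$. The converse is part 2 with $r=a$. ∎

In particular, an algorithm as in part 2 with $\delta<1/18$ would prove $\omega<9/4$, even if its local computation took exponential time.

## 5 Nyström Approximation

The Nyström approximation of a symmetric $n\times n$ matrix requires $B=A\Omega$ and $C=\Omega^{\mathsf T}B$. In this section $r\le n/6$, $P\ge n^2/r$, and $w^*$ is given by (1) with $n_1=n_2=n$. Each of the $n(n+1)/2$ distinct entries of $A$ is stored once, with at most $m=\lceil n^2/P\rceil$ entries per processor. Algorithms may use the symmetry of $A$ and $C$ in any way.

### 5.1 Communication Lower Bound

**Theorem 4.** *For almost every $\Omega$, every algorithm that computes $B$ and $C$ has cost $W\ge w^*/189$.*

*Proof.* Linearize the algorithm as in Lemma 6, with the distinct entries of $A$ as variables. Let $n'=\lfloor n/2\rfloor\ge n/3$. Restrict the linear algorithm to inputs
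$$A=\begin{pmatrix}0&X\\X^{\mathsf T}&0\end{pmatrix},\qquad X\in\mathbb R^{n'\times n'},$$
with a zero row and column appended if $n$ is odd. Keep only the first $n'$ rows of $B$ as outputs. The resulting algorithm computes $X\Omega'$ from one copy of $X$, where $\Omega'$ consists of rows $n'+1,\dots,2n'$ of $\Omega$. For almost every $\Omega$, Theorem 1 and Lemma 8 apply to $\Omega'$.

Since $m\le r\le n'/2$, Lemma 8 gives $W\ge n'^2/(2P)\ge n^2/(18P)$. In particular $W\ge1$, so $m\le n^2/P+1\le19W$. Each processor thus reads and writes at most $w=21W$ words.

Cutting a matrix into nine blocks gives $\langle n,n,r\rangle\le\langle9\rangle\otimes\langle n',n',r\rangle$. Multiplying a vector by a diagonal matrix gives $\langle9\rangle\le\langle1,9,9\rangle$. Together with (3), these yield
$$\langle n,n,r\rangle\le\langle P\rangle\otimes\langle1,9w,9w\rangle.$$
Either $9w>r$ or Lemma 4 applies. In both cases $9w\ge w^*$. ∎

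### 5.2 Parallel Algorithm

**Theorem 5.** *For every $\varepsilon>0$ and every $\Omega$, the matrices $B$ and $C$ can be computed with cost $O(P^\varepsilon w^*)$.*

*Proof.* Compute $B$ by Algorithm 1 with $x=y=\lceil w^*\rceil$. In line 1, each stored entry now has up to two destinations, which at most doubles the cost.

The product $C^{\mathsf T}=B^{\mathsf T}\Omega$ is a sketch of an $r\times n$ matrix in a balanced layout. Since $r\le n$, the same $x$ and $y$ satisfy (6) for it. Run Algorithm 1 again. ∎

For $r\le\sqrt n$ and $P\le n^2$, both products therefore cost $n^2/P^{1-o(1)}$ words. The classical lower bound of [2] has order $n\sqrt{r/P}$ here.

## 6 Other Settings

### 6.1 Coded Layouts

In a *coded layout* of size $m$, each processor starts with at most $m$ linear forms in the entries of $A$, fixed before $\Omega$ is drawn. Replication is a special case. This setting is natural when a stored matrix is prepared once and sketched many times.

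**Theorem 6.** *Let $m$ and $W$ be integers with $n_1n_2/P\le m\le n_2-r$ and $1\le W\le r/2$. Consider the condition*
$$\rho\Big(n_1,\frac{n_2}{m+W},\frac r{2W}\Big)\le P.\tag{7}$$
*If (7) fails, then for every coded layout of size $m$ and almost every $\Omega$, every algorithm has cost greater than $W$. If (7) holds, then some coded layout of size $O(P^\varepsilon m)$ allows cost $O(P^\varepsilon W)$ for every $\Omega$.*

*Proof.* Fix a layout and take its forms as the initial words in Definition 1. This changes only the constant matrix $J$, so Lemma 6 and Theorem 1 still hold.

Identify a linear form with its $n_1\times n_2$ coefficient matrix. For each $p$ and $i$, the $i$th rows of the initial forms of $p$ span a space of dimension at most $m\le n_2-r$. For almost every $\Omega$, each of these spaces meets the column space of $\Omega$ only in zero. On the other hand, every row of a combination of output forms lies in that column space.

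Hence the outputs are linearly independent modulo the initial forms of any one processor. In an algorithm of cost at most $W$, each processor therefore has at most $W$ outputs. Theorem 1 with $x=m+W$ and $y=2W$ gives (7).

Conversely, (7) is (6) for these $x$ and $y$. If $W\le m$, let the layout consist of the vectors $\hat A_\nu$, which do not depend on $\Omega$. Its size is $O(P^\varepsilon m)$, and only lines 3–6 of Algorithm 1 remain. If $W>m$, then $x\le2W$, and we run all of Algorithm 1 from a balanced layout. ∎

Coding helps even in the second range, where Theorem 2 rules out any gain for plain layouts. Take $P=n_1^2\le n_1n_2/r$ and $r\ge\sqrt{n_1}$. Lemma 2 gives $\rho(n_1,n_1,\sqrt{n_1})=P$, so $x=\lceil n_1n_2/P\rceil$ and $y=\lceil r/\sqrt{n_1}\rceil$ satisfy (6). Storing the vectors $\hat A_\nu$ enlarges the data by a factor $O(P^\varepsilon)$ and lowers the cost from about $r$ to $O(r/P^{1/4-\varepsilon})$.

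### 6.2 Sequential Computation

Consider a machine with $M$ words of fast memory. The matrix $A$ starts in slow memory, $B$ must be stored there, and the cost $Q$ counts loads and stores. Any quantity that depends only on $\Omega$ is available for free. Computation in fast memory is unrestricted, subject to the regularity assumption of §3.1.

**Theorem 7.** *Let $4\le M\le r/2$ and $\rho_M=\rho(n_1,n_2/M,r/M)$. For almost every $\Omega$, every algorithm has $Q\ge M\rho_M/8$. For every $\Omega$ and $\varepsilon>0$, some algorithm has $Q=O(M\rho_M^{1+\varepsilon})$.*

*Proof.* As in [12], cut the execution into $\lceil Q/M\rceil$ segments of at most $M$ transfers. Regard each segment as a processor of a pattern. It reads the contents of fast memory at its start and the words it loads. It writes the words it stores and the contents of fast memory at its end. Theorem 1 with $x=y=2M$ gives
$$\lceil Q/M\rceil\ge\rho\Big(n_1,\frac{n_2}{2M},\frac r{2M}\Big)\ge\frac{\rho_M}4.$$
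Since $Q\ge n_1r\ge M$, the left side is at most $2Q/M$.

For the upper bound, execute lines 2–5 of Algorithm 1 sequentially with $x=y=\lfloor M/2\rfloor$. Here $\rho(n_1,b,c)=O(\rho_M)$, so Lemma 5 gives $O(\rho_M^{1+\varepsilon})$ gates and block products. Each takes $O(M)$ transfers. ∎

### 6.3 Discrete and Approximate Random Matrices

Theorem 1 says nothing about discrete distributions. The term $\sqrt{n_2r/P}$ nevertheless persists for sign matrices, up to a logarithm, even if the algorithm applies only a rough approximation of $\Omega$.

**Theorem 8.** *There is an absolute constant $c_0>0$ with the following property. Let $\Omega$ have independent uniform $\pm1$ entries. Let $P\ge2$ and $w\ge1$ be integers with $Pw^2\log(Pn_2)\le c_0n_2r$. With probability at least $1-e^{-n_2r/16}$, no pattern in which each processor reads and writes at most $w$ words realizes a matrix $\Omega'$ with $\|\Omega'-\Omega\|_F\le\frac12\|\Omega\|_F$.*

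*Proof.* After linearizing and setting all other rows of $A$ to zero, we may assume $n_1=1$. Put $N=Pn_2$, $s=n_2r$ and $D=Pw^2$, and take $c_0\le1$. Then $w\le n_2$ and $2\le D\le s\le N^2$.

A pattern has at most $Pw$ written words and at most $2N$ words in all. Choosing the writers, read sets and output labels gives $2^{O(Pw\log N)}$ patterns. For each of them, the entries of $\Omega'$ are $s$ polynomials of degree at most $2N$ in at most $D$ coefficients.

For $s\ge D\ge2$, any $s$ real polynomials of degree at most $d$ in $D$ variables take at most $(50ds/D)^D$ sign vectors in $\{-,0,+\}^s$ [19, Theorem 6.2.1]. The realized matrices thus have $2^{O(D\log N)}$ sign vectors in total. This is at most $e^{s/16}$ if $c_0$ is small enough.

The norm condition forces $\Omega'$ and $\Omega$ to agree in sign in at least $3s/4$ positions. For a fixed sign vector, this has probability at most $e^{-s/8}$ by Hoeffding's inequality. A union bound completes the proof. ∎

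With balanced input and output layouts, it follows that with the same probability
$$W\ge\sqrt{\frac{c_0\,n_2r}{P\log(Pn_2)}}-\Big\lceil\frac{n_1n_2}P\Big\rceil.$$

## 7 Conclusion

We have determined the bandwidth cost of dense sketching within a factor $O(P^\varepsilon)$, without prescribing the arithmetic. The classical algorithm is optimal while a processor holds at least $r$ entries of the input. After that, the cost is governed by the rectangular matrix multiplication exponents, and any polynomial improvement in communication would improve one of those exponents. The same inequality settles the Nyström products in this range, coded layouts and sequential computation.

Several questions remain. We do not know whether the factor $P^\varepsilon$ can be removed, or whether the coded blocks of $\Omega$ can be generated in time proportional to their size. Theorem 6 gives a lower bound for plain replication, but our matching algorithm needs coded storage. For discrete random matrices we have proved only Theorem 8, and the full bound $w^*$ remains open. Finally, our model excludes algorithms that act on the individual bits of a word.
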